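# How Many Reward Windows Does a Non-Stationary Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive search algorithms often choose among heuristics by averaging the last $W$ rewards of each one. Such a queue advances only when its heuristic is used, whereas the window of classical non-stationary bandit theory advances in every round. We determine what any selection rule can achieve from these averages. With $T$ rounds, $B$ breakpoints and one average per arm, the minimax dynamic regret is $B^{1/4}T^{3/4}$ up to logarithmic factors, even if the rule varies arbitrarily with time. We then introduce NestMAB, which reads $d$ nested averages from each queue and has regret $\tilde O(T(B/T)^{d/(2d+2)})$. For every $d$, no time-invariant rule has a better long-run exponent. At breakpoint rate $\beta$, such rules need $\Theta(\log(1/\beta)/\log\log(1/\beta))$ averages to match unrestricted policies up to logarithms. The lower bounds hold with two arms and allow breakpoints to react to the learner. For one average and monotone rules, breakpoints fixed in advance suffice.

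## 1 Introduction

Adaptive Large Neighborhood Search improves a solution by repeatedly choosing a heuristic that destroys part of it and then repairing that part. The usefulness of each heuristic changes as the search proceeds. For Multi-Agent Path Finding, Sow et al. (2026) therefore treat the choice as a non-stationary Multi-Armed Bandit (MAB) problem. Their solver, DyMAB, stores the last $W$ rewards of each heuristic in a queue and selects by the queue averages. They state a regret bound of order $\sqrt{BT\log T}$ for its UCB variant, by appeal to the analysis of Sliding-Window UCB (SW-UCB).

However, the two algorithms forget in different ways. SW-UCB discards a reward after $W$ *rounds*, while a queue discards it after $W$ *pulls of the same arm*. An arm that looks poor is rarely pulled, so its queue stays out of date for a long time. This raises a question about the queue itself: **what is the best regret that any rule can obtain from per-arm averages, and how many averages are needed to remove the loss?**

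A rough calculation suggests the answer for one average. Regret $\varepsilon$ per round requires $W\approx\varepsilon^{-2}$ and permits sampling a poor arm at rate $\varepsilon$. Refreshing its queue then takes $\varepsilon^{-3}$ rounds, and balancing $B\varepsilon^{-3}$ with $\varepsilon T$ gives $B^{1/4}T^{3/4}$. A proof must also exclude rules that use the clock to accumulate evidence or to notice that an average is moving.

Our contributions are 1) a proof that $B^{1/4}T^{3/4}$ is the minimax rate for one window; 2) a policy for $d$ windows, with a matching long-run lower bound for time-invariant rules; and 3) consequences for DyMAB, whose UCB variant has linear regret and whose $\epsilon$-Greedy variant attains the one-window rate after retuning.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents NestMAB. Section 5 proves the bounds, Section 6 applies them to DyMAB, and Section 7 concludes.

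## 2 Related Work

Unrestricted policies achieve regret $\tilde O(\sqrt{KBT})$ with $K$ arms (Auer et al. 2002). Garivier and Moulines (2008) give gap-dependent bounds for SW-UCB. They also prove a lower bound by hiding a change in a period of little exploration, an idea that we reuse. Mendelson and Tadmor (2025) show that SW-UCB has worst-case regret $\Omega(T^{2/3})$ for every window. Like them, we combine a stationary obstruction with one caused by stale data. Their bounds concern particular algorithms, whereas ours concern all rules that use a given statistic.

Windows indexed by pulls have been analyzed for rotting bandits, in which means only decrease. Levine et al. (2017) obtain $\tilde O(T^{2/3})$ regret with one window, and Seznec et al. (2019) obtain $\tilde O(\sqrt T)$ with logarithmically many. These are upper bounds, and an arm cannot improve unnoticed in that setting. Bandits with finite recall go back to Robbins (1956). Under full information, Schneider and Vodrahalli (2024) show that bounded-recall learners fail if they ignore the order of past rewards. We know of no earlier minimax rate in terms of the number of per-arm windows.

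Our upper bound combines two known tools: Lepski's (1990) method for choosing a window, and inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). The lower bounds are the main technical contribution. They use an order-preservation property familiar from one-dimensional random walks (Blondel et al. 2020), and a symmetric-polynomial estimate of the kind used by Gopalan and Yehudayoff (2020) and Han and Niles-Weed (2024).

## 3 Background

### 3.1 Problem Formalization

There are $K\ge2$ arms and $T$ rounds. Before round $t$, the environment assigns each arm $i$ a reward distribution on $[0,1]$ with mean $\mu_i(t)$. The policy pulls an arm $I_t$ and observes its reward. A *breakpoint* is a round in which the assignment changes.

The assignment may depend on the past and on private randomness. This is natural in neighborhood search, where the solver's own moves change the value of its heuristics. An environment is *oblivious* if all assignments are fixed in advance.

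**Definition 1 (Dynamic Pseudo-Regret).** For a policy $\pi$, let $R^\pi(T,B)$ be the supremum of
$$\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{I_t}(t)\Big)$$
over environments with at most $B$ breakpoints.

Throughout, $c$ denotes a positive absolute constant whose value may change. Concatenating the stationary instances of Auer et al. (2002, Theorem 5.1) gives the standard bound
$$R^\pi(T,B)\ge c\sqrt{BT}\qquad(1\le B\le T).\tag{1}$$
It holds for every policy, already in oblivious environments.

### 3.2 Window Policies

**Definition 2 ($d$-Window Policy).** Fix lengths $W_1\le\dots\le W_d$, and let $m_{i,j}$ be the average of the last $W_j$ rewards of arm $i$. A $d$-window policy is unrestricted until every arm has been pulled $W_d$ times. Thereafter it draws $I_t$, with fresh randomness, from a distribution $\pi_t(\cdot\mid m)$.

The policy is *clock-free* if $\pi_t$ does not depend on $t$. A one-window policy is *monotone* if $\pi_t(i\mid m)$ is nondecreasing in the average of arm $i$.

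Both DyMAB policies are monotone one-window policies. So are softmax and roulette-wheel selection on queue averages, under any schedule fixed in advance.

## 4 NestMAB

NestMAB takes $d$ and a breakpoint rate $\beta\in(0,1]$, and sets
$$\rho=\beta^{-1/(d+1)},\quad W_j=\lceil\rho^j\rceil,\quad L=\log(e/\beta),\quad r_j=\sqrt{L/W_j},\quad\gamma=(dL\beta\rho)^{-1/2}.$$
Each queue initially contains zeros.

**Algorithm 1: One round of NestMAB**

1. For each arm $i$, set $\hat\mu_i\leftarrow m_{i,d}$.
2. For $j=d-1,\dots,1$, replace each $\hat\mu_i$ by the nearest point of $[m_{i,j}-r_j,\,m_{i,j}+r_j]$.
3. Choose $b\in\arg\max_i\hat\mu_i$.
4. Set $p_i=1/(K+\gamma(\hat\mu_b-\hat\mu_i))$ for $i\ne b$, and $p_b=1-\sum_{i\ne b}p_i$.
5. Pull an arm drawn from $p$ and update its queue.

The estimate starts from the most precise average (line 1) and is corrected whenever a more recent average contradicts it (line 2). Arms are then sampled in inverse proportion to their apparent gaps (lines 3–5). A short window thus raises the sampling rate of an improved arm, which helps refresh the next window. The policy is clock-free and never restarts.

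## 5 Theoretical Analysis

### 5.1 Upper Bound

**Theorem 1 (Dynamic Regret of NestMAB).** *For $1\le B\le T$ and $\beta=B/T$, NestMAB satisfies*
$$R^\pi(T,B)\le22K\sqrt{d\log(e/\beta)}\;T\beta^{\,d/(2d+2)}.$$

*Proof.* **Step 1: Estimation error.** Center each reward at its conditional mean. Call a pull *unlucky* if, for some $j$, the arm has at least $W_j$ earlier rewards and the last $W_j$ centered ones average more than $r_j$ in absolute value. By the Azuma–Hoeffding inequality, the $n$th pull of an arm is unlucky with probability at most $2de^{-2L}\le d\beta$. The expected number of unlucky pulls is at most $KdB$.

Consider any other pull, preceded by at least $W_j$ pulls of the same arm in the current stationary segment. The intervals with indices $1,\dots,j$ contain the true mean. The error is at most $2r_j$ after index $j$ is processed, and later projections cannot increase it.

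For one arm and one segment, the squared errors of the first $W_d$ pulls, excluding unlucky ones, therefore sum to at most
$$W_1+\sum_{j<d}4LW_{j+1}/W_j\le8dL\rho.$$
All later pulls together contribute at most $4LT/W_d\le4LB\rho$. Estimates lie in $[0,1]$, so
$$\mathbb E\sum_t(\hat\mu_{I_t}-\mu_{I_t})^2\le20KdLB\rho.\tag{2}$$

**Step 2: Regret in one round.** This is the standard inverse-gap calculation. Let $*$ be a best arm and $E=\sum_ip_i(\hat\mu_i-\mu_i)^2$. The expected regret equals
$$\sum_ip_i(\hat\mu_b-\hat\mu_i)+\sum_ip_i(\hat\mu_i-\mu_i)+(\mu_*-\hat\mu_*)-(\hat\mu_b-\hat\mu_*).$$
The first three terms are at most $(K-1)/\gamma$, $\;1/(2\gamma)+\gamma E/2$, and $1/(2\gamma p_*)+\gamma E/2$. Since $1/p_*\le K+\gamma(\hat\mu_b-\hat\mu_*)$, the total is at most $2K/\gamma+\gamma E$.

**Step 3: Total regret.** Sum over rounds, apply (2), and use $\beta\rho=\beta^{d/(d+1)}$. ∎

### 5.2 Lower Bound for One Window

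**Theorem 2 (Cost of a Single Window).** *Let $K=2$, $5\le B\le T$ and $W\le T/1000$. Every one-window policy satisfies*
$$R^\pi(T,B)\ge c\min\Big\{T,\ \sqrt{BWT}+\frac{T}{\sqrt W\log^{3/2}T}\Big\},$$
*and hence $R^\pi(T,B)\ge cB^{1/4}T^{3/4}/\log^{3/4}T$. For monotone policies, oblivious environments suffice.*

Some bound on $W$ is necessary, because Definition 2 does not constrain a policy whose queues never fill. Write $R$ for the worst-case regret over the relevant class of environments. We prove the two terms separately, after a common preparation.

Let $\kappa=1/24$ and $x_0=1/2-\kappa$. The arms pay the deterministic rewards $(x_0,0)$ for $\lfloor T/4\rfloor$ rounds, and then $(x_0,1/2)$ for equally many. If the better arm is pulled fewer than $W$ times in either phase, the regret is at least $cT$. We may therefore assume that, with probability at least $1/2$, the two queues end up filled with $x_0$ and $1/2$.

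Condition on this event. There remain $n\ge T/2$ rounds, and every continuation with at most $B-1$ breakpoints has conditional regret at most $2R$. Unless stated otherwise, arm 2 continues to pay $1/2$.

Let $q_t(x)=\pi_t(1\mid x,1/2)$. Realize the policy with independent uniform variables $U_t$, pulling arm 1 when $U_t\le\pi_t(1\mid m)$. A *run* of a sequence $(y_1,\dots,y_k)$ waits for a round with $U_t\le q_t(y_1)$, then for a later round with $U_t\le q_t(y_2)$, and so on. By induction on $k$,
$$\text{for fixed }U,\text{ a run that starts later does not finish earlier.}\tag{3}$$

**Lemma 3 (Long Queues).** $R\ge c\min\{T,\sqrt{BWT}\}$.

*Proof.* By (1), assume $W\ge2$. Put $D=\lceil\max\{2W,\sqrt{WT/B}\}\rceil\le T/54$. It suffices to show that
$$R\ge c\min\{BD,\ T,\ WT/D\}.\tag{4}$$

**Step 1: Three reward scripts.** Let $w=\lfloor W/2\rfloor$ and $w'=W-w$. A *piece* of length $\ell\in\{w,w'\}$ and label $v$ pays $1/2+v\kappa W/\ell$ on each of the next $\ell$ pulls of arm 1. For $|v|\le4$ this reward lies in $[0,1]$. For $v\ge1$, arm 1 is better by at least $\kappa$.

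Two consecutive pieces of total length $W$, with labels $u$ and $v$, give the average $1/2+(u+v)\kappa$. Call $u+v$ its *height*. Consider the following scripts.

| Script | Labels | Lengths | Third piece | Fourth piece |
|---|---|---|---|---|
| 1 | $4,1,1$ | $w,w',w$ | $\sigma_1$ | none |
| 2 | $1,4,-2,1$ | $w,w',w,w'$ | $\sigma_1$ | $\sigma_2$ |
| 3 | $1,1,-2,1$ | $w',w,w',w$ | $\sigma_2$ | $\sigma_3$ |

The last two columns name the sequences of averages that the policy sees. The sequence $\sigma_1$ descends from height 5 to 2 in $w$ equal steps, and $\sigma_2$ descends from 2 to $-1$ in $w'$ equal steps. The sequence $\sigma_3$ stays at $x_0$ for $w$ steps, because each new reward equals the one it replaces. Let $\sigma_0$ be empty.

Thus script $r$ consists of $W$ favorable pulls, then $\sigma_{r-1}$, and then $\sigma_r$ with favorable rewards.

**Step 2: Each sequence must be traversed quickly.** Divide the remaining rounds into $n_3=\lfloor n/(27D)\rfloor\ge T/(108D)$ level-3 slots of length $27D$. Divide each level-$r$ slot into three level-$(r-1)$ slots.

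Say that $\sigma_r$ *fails* in a level-$r$ slot if its run, started at the beginning of the slot, does not finish within it. This event depends only on $U$. Let $f_r$ be its probability averaged over those slots, so that $f_0=0$.

Start script $r$ at the beginning of a level-$r$ slot. Suppose that $\sigma_r$ fails in this slot and $\sigma_{r-1}$ does not fail in its middle third. There are two cases.

- If the first two pieces are unfinished after the first third, the regret there is at least $\kappa(D-W)$.
- Otherwise, by (3), the script completes $\sigma_{r-1}$ by the end of the middle third but does not complete $\sigma_r$ within the slot. The regret in the last third is at least $\kappa(D-W)$.

Use script $r$ in $k=\min\{\lfloor(B-1)/4\rfloor,n_3\}$ level-$r$ slots chosen uniformly without replacement. The average failure probability over middle thirds is at most $3f_{r-1}$, so
$$2R\ge k\,\frac{\kappa D}{2}\,(f_r-3f_{r-1})\qquad(r=1,2,3).$$
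It follows that $f_3\le52R/(\kappa kD)$. If $f_3>1/2$, this gives (4).

**Step 3: The unchanged environment.** Suppose that $f_3\le1/2$, and let arm 1 keep paying $x_0$. Its average stays at $x_0$, so it is pulled at least $w$ times in each slot where $\sigma_3$ does not fail. Hence $2R\ge\kappa wn_3/2$, which gives (4).

**Step 4: Monotone policies.** We replace the scripts by an oblivious environment. In $k$ random level-1 slots, pay $(1/4,0)$, $(1/4,1/2)$ and $(3/4,1/2)$ in the three thirds. Call a slot *quiet* if fewer than $W/3$ rounds of its last third satisfy $U_t\le q_t(x_0)$.

A chosen quiet slot costs at least $(D-W)/4$. This is clear if the better arm is pulled fewer than $W$ times in either of the first two thirds. Otherwise, the last third starts with queues filled with $1/4$ and $1/2$. The average of arm 1 stays below $x_0$ until it has been pulled $W/3$ times, and by monotonicity it never receives that many pulls.

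If slots are quiet with average probability above $1/2$, then $R\ge ckD$. Otherwise, the unchanged environment gives $R\ge cWn_3$. ∎

**Lemma 4 (Short Queues).** *$R\ge cT/(\sqrt W\log^{3/2}T)$, already for oblivious environments.*

*Proof.* Let $\Delta=(32W\log T)^{-1/2}$, and let $c_1$ be a small constant. If $W>c_1T/\log T$, the claim follows from (1). Assume otherwise, and suppose for contradiction that $R\le c_1\Delta T/\log T$.

Under $\mathbb P_\pm$, arm 1 pays independent Bernoulli$(1/2\pm\Delta)$ rewards after the preparation. Let $N$ count its pulls in these $n$ rounds. Then
$$\Delta\,\mathbb E_+[n-N]\le2R,\qquad\Delta\,\mathbb E_-N\le2R.\tag{5}$$
By Markov's inequality, $\mathbb P_+(N\ge7n/8\mid U)\ge0.9$ on a set of $U$ of probability at least $0.9$. Fix such a $U$ in Steps 1–3.

**Step 1: A potential.** Split the rewards of arm 1 into blocks $b_1,b_2,\dots$ of length $W$, and let $b_0$ be the prepared queue. The pair $(b_{j-1},b_j)$ determines the averages seen while $b_j$ is drawn. Let $F_j(t)$ be the finishing time of their run when started after $t$ rounds, capped at $n$.

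Each $F_j$ is nondecreasing, and $F_j(t)\ge\min\{n,t+W\}$. Put $t_0=0$, $t_j=F_j(t_{j-1})$ and $M=\min\{j:t_j=n\}$. Then $(M-1)W\le N\le MW$.

Let $V(t)$ be the expected number of *independent* $\mathbb P_+$-copies of $F_2$ needed to move from $t$ to $n$. The function $V$ is nonincreasing and $V(n)=0$. For $j\ge2$, the decrement $Z_j(t)=V(t)-V(F_j(t))$ lies in $[0,T]$ and satisfies $\mathbb E_+Z_j(t)\le1$.

Let $n'=\lfloor n/2\rfloor$, and let $j_0\le n'/W+1$ be the first index with $t_{j_0}\ge n'$. The maps $F_{j_0+2},F_{j_0+4},\dots$ are independent copies of $F_2$. Omitting the other maps can only decrease the time reached, so $\mathbb E_+[M-j_0]\le2V(n')$. When $N\ge7n/8$, we have $M-j_0\ge n/(4W)$ and $t_1\le n'$. Therefore
$$V(n')\ge n/(10W),\qquad\mathbb P_+(t_1\le n')\ge0.9.$$

**Step 2: Change of measure.** The time $t_1$ depends only on $b_1$, so Pinsker's inequality gives $\mathbb P_-(t_1\le n')\ge1/2$.

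Let $\Lambda=d\mathbb P_-/d\mathbb P_+$ on two blocks, and let $\alpha=\log T$. Each of the $2W$ factors of $\Lambda$ has mean 1 and a range of length at most $9\Delta$. The inequality $x^\alpha\le e^{\alpha(x-1)}$ and Hoeffding's lemma give $\|\Lambda\|_\alpha\le e^{32W\alpha\Delta^2}=e$. By Hölder's inequality,
$$\mathbb E_-Z_j(t)\le e\,T^{1/\alpha}<8\qquad(j\ge2).\tag{6}$$

**Step 3: Removing the overlap.** We cannot apply (6) at $t_{j-1}$, because that time depends on $b_{j-1}$. We round it up to one of a few times that do not.

Let $\bar V=\min\{V,V(n')\}$ and $a_j=\bar V(t_{j-1})-\bar V(t_j)$. Let $\mathcal G=\{(3/2)^i:0\le i\le\lceil\log_{3/2}T\rceil\}$. For $y\in\mathcal G$, let $s_j(y)$ be the latest time $s$ with $\bar V(s)\ge\bar V(t_{j-2})-y$.

The least $y\in\mathcal G$ with $y\ge a_{j-1}$ satisfies $y\le1+\frac32a_{j-1}$ and $t_{j-1}\le s_j(y)$. Monotonicity of $F_j$ gives $a_{j-1}+a_j\le y+Z_j(s_j(y))$. Hence
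$$a_j\le1+\tfrac12a_{j-1}+\sum_{y\in\mathcal G}Z_j(s_j(y)).$$

On $\{t_1\le n'\}$ we have $a_1=0$ and $\sum_{j\le M}a_j=V(n')$. Sum the last display over $2\le j\le M$, and enlarge the event $\{j\le M\}$ to $\{M>j-2\}$. This event and the times $s_j(y)$ are independent of $F_j$, so (6) yields
$$V(n')/4\le(1+8|\mathcal G|)\,\mathbb E_-M.$$

**Step 4: Conclusion.** Averaging over $U$ gives $\mathbb E_-N\ge cT/\log T-W$, with $c$ independent of $c_1$. For small $c_1$ this contradicts (5). ∎

The two lemmas give the first bound of Theorem 2. The second follows by taking the geometric mean of the two terms.

### 5.3 Lower Bound for Several Windows

With several windows, a policy can detect a change from a disagreement between its averages. We will construct rewards that improve an arm without producing such a disagreement. The construction needs the following comparison.

**Lemma 5 (Nearly Binomial Sums).** *Let $H\ge8$, $\alpha=\log H$ and $\eta=1/(500d\sqrt\alpha)$. Let $Y$ have at most $d$ independent coordinates. Coordinate $k$ is a sum of $\ell_k$ independent Bernoulli variables with means $p_k+u_{k,x}$, where*
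$$p_k\in[\tfrac14,\tfrac34],\qquad|u_{k,x}|\le\eta,\qquad\Big|\sum_xu_{k,x}\Big|\le\eta\sqrt{\ell_k}.$$
*Define $Y^\circ$ in the same way with $u=0$. For every function $\varphi$ with values in $[1,H]$,*
$$\tfrac12\,\mathbb E\varphi(Y^\circ)\le\mathbb E\varphi(Y)\le\tfrac32\,\mathbb E\varphi(Y^\circ).$$

*Proof.* Consider one coordinate and drop its index. Let $\sigma^2=p(1-p)$, let $\chi_x=(X_x-p)/\sigma$ be the normalized bits, and let $e_j$ be the $j$th elementary symmetric polynomial. The likelihood ratio of the bits is $\prod_x(1+u_x\chi_x/\sigma)$. Symmetrizing gives the likelihood ratio of their sum:
$$\Lambda=1+\sum_{j\ge1}\sigma^{-j}\binom\ell j^{-1}e_j(u)\,e_j(\chi).$$

For complex $z$, we have $|\prod_x(1+zu_x)|\le\exp(|z|\eta\sqrt\ell+|z|^2\eta^2\ell/2)$. Cauchy's estimate at radius $\sqrt j/(\eta\sqrt\ell)$ gives
$$|e_j(u)|\le(e^{3/2}\eta)^j(\ell/j)^{j/2}\le(e^{3/2}\eta)^j\binom\ell j^{1/2}.$$

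For independent bits with means in $[1/4,3/4]$ and $\alpha>2$, a polynomial $f$ of degree $j$ satisfies $\|f\|_\alpha\le(2\sqrt\alpha)^j\|f\|_2$ (O'Donnell 2014, Theorem 10.21). Since $\|e_j(\chi)\|_2^2=\binom\ell j$,
$$\|\Lambda-1\|_\alpha\le\sum_{j\ge1}(21\eta\sqrt\alpha)^j\le42\eta\sqrt\alpha.$$

By independence, the likelihood ratio of $Y$ is within $(1+42\eta\sqrt\alpha)^d-1<0.17$ of 1 in this norm. Hölder's inequality gives
$$|\mathbb E\varphi(Y)-\mathbb E\varphi(Y^\circ)|\le0.17\,H^{1/\alpha}\big(\mathbb E\varphi(Y^\circ)\big)^{1-1/\alpha}\le\tfrac12\,\mathbb E\varphi(Y^\circ).\qquad∎$$

**Theorem 6 (Cost of $d$ Windows).** *Let $K=2$ and $0<\beta\le1$. Every clock-free $d$-window policy, with any window lengths, satisfies*
$$\varepsilon:=\liminf_{T\to\infty}\frac{R^\pi(T,\lfloor\beta T\rfloor)}{T}\ \ge\ \frac{c\,\beta^{\,d/(2d+2)}}{d^3\log^{3/2}(8/\beta)}.$$

*Proof.* Set $H=8/\beta$, $J=\lceil\log_2H\rceil$ and $\rho=\beta^{-1/(d+1)}$, and take $\eta$ from Lemma 5. Since $\beta^{d/(2d+2)}=\sqrt{\beta\rho}$, the claim follows from (1) if $\rho<\max\{d^2,3J\}$. Assume otherwise.

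**Step 1: An unobserved scale.** Discard repeated window lengths, and put $W_0=0$. The averages are equivalent to the sums over disjoint portions of the queue, of lengths $\ell_k=W_k-W_{k-1}$.

One of the $d+1$ intervals $[\rho^i,\rho^{i+1})$, $0\le i\le d$, contains no $\ell_k$. Write it as $[s,\rho s)$. Call a portion *short* if $\ell_k<s$, and *long* otherwise. Set
$$\delta=\frac{\eta}{2\sqrt s},\qquad\nu=\Big\lfloor\frac{\rho s}{3J}\Big\rfloor,\qquad A=3J\nu.$$
Then
$$\delta\ge\tfrac12\eta\,\beta^{d/(2d+2)},\qquad\nu\delta^2\ge\frac{\rho\eta^2}{24J}.\tag{7}$$
We may assume $\varepsilon<\delta/16$, since otherwise the theorem follows. In particular, $\varepsilon<1/64$.

The long portions separate $W_0,W_1,\dots$ into groups. Let $w(k)$ be the least member of the group of $W_k$, and let $O$ be the set of these representatives. Then $0\in O$, distinct representatives differ by at least $A$, and $0\le W_k-w(k)\le ds$.

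**Step 2: A budget inequality.** Arm 2 always pays $1/2+\delta/2$. Arm 1 pays 0 until the queue of arm 2 is full, and then pays 1 for $W_d$ pulls. If either stage never ends, the regret per round exceeds $1/4>\varepsilon$.

Suppose that a continuation almost surely has regret rate $r$ and breakpoint rate at most $\lambda$. Stop changing it when the budget $\lfloor\beta T\rfloor$ is spent. For large $T$, this leaves the first $\beta T/(\beta+\lambda)$ rounds unchanged. Fatou's lemma gives
$$r\le\varepsilon(1+\lambda/\beta).\tag{8}$$

All further rewards of arm 1 will be binary. For a vector $y$ of its portion sums, let $h(y)$ be the reciprocal of the probability of pulling it. Every $h(y)$ is finite. Otherwise, the environment could feed arm 1 a word with sums $y$ and, on first reaching a state with $h=\infty$, set its reward to 1 forever. That would contradict (8).

A *profile* is a $P$-periodic function $\Psi:\mathbb Z\to\mathbb R$ whose increments have absolute value at most $\delta$. It makes the $n$th further reward of arm 1 Bernoulli with mean $1/2+\Psi(n)-\Psi(n-1)$. Let $Y_n$ be the vector of portion sums after that pull. Summing over one period with $n\ge W_d$, define
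$$\tau=\sum_n\mathbb Eh(Y_n),\qquad\tau_H=\sum_n\mathbb E\min\{h(Y_n),H\}.$$
Thus $\tau$ is the expected number of rounds per period. Let $\mathrm{Reg}$ be the expected regret per period, and let $S$ be the number of slope changes per period. The periods form a finitely dependent stationary sequence, so the strong law and (8) give $\mathrm{Reg}\le\varepsilon(\tau+S/\beta)$.

To control long waits, consider a variant. Whenever $h(Y_n)>H$, the environment draws the next reward in advance and assigns the corresponding point mass until the next pull. The law of the observations is unchanged. The expected number of extra breakpoints per period is at most $2\tau/H$.

The reward drawn in advance is 1 with probability at least $1/4$, and then each pull of arm 2 costs at least $1/4$. Applying (8) to the variant gives $(\tau-\tau_H)/16\le\varepsilon(2\tau+S/\beta)$. Hence $\tau\le2\tau_H+S/(2\beta)$, and every profile satisfies
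$$\mathrm{Reg}\le2\varepsilon(\tau_H+S/\beta).\tag{9}$$

**Step 3: Waiting times.** For $\psi\in\mathbb R^O$ with $\|\psi\|_\infty\le J\delta\nu$, let $g(\psi)$ be the expectation of $\min\{h,H\}$ under independent coordinates
$$\mathrm{Bin}\Big(\ell_k,\ \frac12+\frac{\psi_{w(k-1)}-\psi_{w(k)}}{\ell_k}\Big).$$
The success probability is $1/2$ on short portions and within $\delta$ of $1/2$ on long ones. Adding a constant to all coordinates of $\psi$ leaves $g$ unchanged.

For any profile with $|\Psi|\le J\delta\nu$, put $\psi^n=(\Psi(n-w))_{w\in O}$. The $k$th coordinate of $Y_n$ has mean $\ell_k/2+\Psi(n-W_{k-1})-\Psi(n-W_k)$. This differs from the binomial mean at $\psi^n$ by at most $\delta\ell_k$ on short portions and $2\delta ds$ on long ones.

Both differences are at most $\eta\sqrt{\ell_k}$, using $\rho\ge d^2$ for the second. Individual success probabilities differ by at most $2\delta\le\eta$. Lemma 5 therefore gives
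$$\tfrac12g(\psi^n)\le\mathbb E\min\{h(Y_n),H\}\le\tfrac32g(\psi^n).\tag{10}$$

For $\Psi=0$ and $P=1$, we have $\mathrm{Reg}=\delta/2$, $S=0$ and $\tau_H=g(0)$. By (9), $g(0)\ge\delta/(4\varepsilon)$.

Let $G_j$ be the maximum of $g$ on $\|\psi\|_\infty\le j\delta\nu$. Since $1\le G_0\le G_J\le2^J$, some $j<J$ satisfies $G_{j+1}\le2G_j$. Let $\psi^*$ attain $G:=G_j$. Then
$$G\ge\delta/(4\varepsilon)\ge4.\tag{11}$$

**Step 4: The hard profile.** Let $P=W_d+A$. Choose a maximal set $X\subset\mathbb Z/P\mathbb Z$ such that the points $x-w$, for $(x,w)\in X\times O$, have pairwise circular distance at least $A$. A singleton qualifies, and each member excludes at most $2A(d+1)^2$ candidates. Hence $P\le2A(d+1)^2|X|$.

At each of these points, set
$$\Psi(x-w+i)=\psi^*_w+\delta i\qquad(0\le i\le\nu).$$
Interpolate linearly to zero over $J\nu$ positions on each side, and set $\Psi=0$ elsewhere. These bumps do not overlap, their slopes are at most $\delta$ in absolute value, and $|\Psi|\le(j+1)\delta\nu$. By (10),
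$$\tau_H\le3PG\le18(d+1)^2J\nu G|X|,\qquad S\le4(d+1)|X|.$$

Consider $n=x+i$ with $x\in X$ and $0\le i<\nu$. The vector $\psi^n$ differs from $\psi^*$ by a constant, so $g(\psi^n)=G$. By (10), arm 2 is pulled at least $G/2-1\ge G/4$ times in expectation before the next pull of arm 1. Meanwhile, arm 1 has mean $1/2+\delta$ and is better by $\delta/2$. Thus $\mathrm{Reg}\ge|X|\nu\delta G/8$.

**Step 5: Conclusion.** Substitute these bounds into (9) and use (11):
$$\delta\le288(d+1)^2J\varepsilon+\frac{256(d+1)\varepsilon^2}{\beta\nu\delta}.$$
Either $\varepsilon\ge c\delta/(d^2J)$ or $\varepsilon^2\ge c\beta\nu\delta^2/d$. In both cases (7) proves the theorem. ∎

**Proposition 7 (Optimal Number of Windows).** *For two arms and $\beta\to0$, order $\log(1/\beta)/\log\log(1/\beta)$ windows are necessary and sufficient for a clock-free policy to have long-run regret $\sqrt\beta\,\log^{O(1)}(1/\beta)$ per round.*

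*Proof.* It suffices to consider $d\le\log(1/\beta)$. By Theorems 1 and 6, the optimal rate is then $\sqrt\beta\cdot\beta^{-1/(2d+2)}$ up to powers of $\log(1/\beta)$. The second factor is polylogarithmic exactly when $d=\Omega(\log(1/\beta)/\log\log(1/\beta))$. ∎

Table 1 summarizes the rates. Two windows beat every one-window policy. With one breakpoint, three windows also beat the $\Omega(T^{2/3})$ lower bound for SW-UCB.

**Table 1.** Regret for two arms, up to logarithmic factors.

| Windows per arm | Regret | Scope of the matching lower bound |
|---|---|---|
| 1 | $B^{1/4}T^{3/4}$ | All rules, finite horizon |
| 2 | $B^{1/3}T^{2/3}$ | Clock-free rules, long run |
| 3 | $B^{3/8}T^{5/8}$ | Clock-free rules, long run |
| $d$ | $T(B/T)^{d/(2d+2)}$ | Clock-free rules, long run |
| $\log(T/B)/\log\log(T/B)$ | $\sqrt{BT}$ | All policies, by (1) |

## 6 Application to DyMAB

DyMAB($\alpha$-UCB) maximizes $m_i+\sqrt{2\alpha_t/(n_i+1)}$, where $n_i\le W$ is the queue length and $\alpha_t$ is strictly decreasing (Sow et al. 2026, Algorithm 5). The bonus of a neglected arm therefore never grows.

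**Proposition 8 (Regret of DyMAB($\alpha$-UCB)).** *Let $T$ be even and $W\le T/4$. For all parameters $\alpha_0,\lambda>0$, the policy has regret at least $T/8$ in an oblivious environment with one breakpoint.*

*Proof.* Arm 2 pays $1/2$ and all other arms pay 0, except that arm 1 pays 1 after round $T/2$. If arm 2 is pulled at most $W$ times in the first half, the regret is at least $T/8$.

Otherwise, it is selected with a full queue during the first half. In that round, every other arm satisfies
$$\sqrt{2\alpha_t}\big((n_i+1)^{-1/2}-(W+1)^{-1/2}\big)\le1/2.$$
Since $\alpha_t$ strictly decreases, the inequality is strict from then on. Only arm 2 is pulled, and the second half costs $T/4$. ∎

All gaps here are at least $1/2$. Theorem 1 and Proposition 3 of Sow et al. therefore do not hold for their Algorithm 5, even with gap-dependent constants. This does not bear on their empirical results.

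**Proposition 9 (Optimal Tuning of DyMAB($\epsilon$-Greedy)).** *With constant $\epsilon=(B/T)^{1/4}$ and $W=\lceil\sqrt{T/B}\rceil$, the regret is $O\big((K^2+\sqrt{\log(KT)})B^{1/4}T^{3/4}\big)$.*

*Proof.* Each arm is pulled with probability at least $\epsilon/K$. The expected number of rounds in which some arm has fewer than $W$ pulls in the current segment is thus at most $K^2W(B+1)/\epsilon$.

By Azuma–Hoeffding, with probability at least $1-1/T$, all averages in all other rounds have error at most $r=\sqrt{\log(KT)/W}$. The regret is at most $\epsilon T+K^2W(B+1)/\epsilon+2rT+1$. ∎

## 7 Conclusion

We have determined the cost of summarizing each arm by averages of its most recent rewards. One average gives regret $B^{1/4}T^{3/4}$, which no selection rule can improve beyond logarithms. With $d$ averages, the exponent of the breakpoint rate becomes $d/(2d+2)$, and this is optimal for clock-free rules.

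Several cases remain open. For $d\ge2$, our lower bound is a long-run statement and does not cover rules that use the clock. Against oblivious environments, we have established optimality only for monotone one-window rules. We have not optimized the dependence on $K$, and NestMAB needs a bound on the breakpoint rate. Its performance inside a path-finding solver has yet to be measured.
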